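# Lower bounds for the constant rank unconstrained quadratic 0-1 programming problem under sign conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çela, Klinz and Meyer solved the constant rank unconstrained quadratic 0-1 problem, CR-QP01, in polynomial time in two cases. In both, the quadratic form is negative on the edges of a suitable hypergraph or signed graph. They asked what happens for "hyperhypergraphs", whose edges are pairs $\{F_1,F_2\}$ of sets. We study how far their results can be extended, in terms of the size $\alpha$ of a largest stable set.

We first show that for signed graphs the problem is W[1]-hard in $\alpha$, already for rank two and for disjoint unions of cliques. Under the Exponential Time Hypothesis (ETH), the exponent of the running time must be $\Omega(\alpha/\log\alpha)$. For edges with $|F_1|=|F_2|=2$ we obtain, again under ETH, the optimal order $\Omega(\alpha)$. We then give algorithms for constant rank which turn these bounds into two dichotomies between fixed-parameter tractability and W[1]-hardness. One covers all hereditary classes of signed graphs, the other all finite sets of edge types.

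**Keywords:** quadratic 0-1 programming, constant rank matrix, signed graph, stable set, parameterized complexity, lower bound.

## 1 Introduction

**Problem statement.** The CR-QP01 is the problem

$$\min_{x\in\{0,1\}^n} f(x)=\langle x,Ax\rangle+\langle c,x\rangle, \tag{1}$$

where $c\in\mathbb Q^n$ and $A$ is a symmetric rational matrix whose rank is at most a constant $r$. Additive constants in $f$ are ignored. The problem is NP-hard for $r=1$. Çela, Klinz and Meyer [4] found that it becomes easy if the quadratic form is negative in sufficiently many sparse directions.

Following [4, Section 7], we describe these directions by a *hyperhypergraph* $H$ on $\{1,\dots,n\}$. An edge is an unordered pair $\{F_1,F_2\}$ of disjoint vertex sets, not both empty. Its *edge vector* $v$, defined up to sign, equals $1$ on $F_1$, $-1$ on $F_2$ and $0$ elsewhere. An *instance on $H$* is an instance of (1) with

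$$\langle v,Av\rangle<0\qquad\text{for all edge vectors } v \text{ of } H. \tag{2}$$

Its binary encoding length, including the edge list, is denoted by $L$.

An edge has *support* $F_1\cup F_2$, *size* $|F_1\cup F_2|$ and *type* $\{|F_1|,|F_2|\}$. It is *balanced* if $|F_1|=|F_2|$. A vertex set is *stable* if it contains no support. The *stability number* is the size of a largest stable set. Our parameter is a given upper bound $\alpha$ on the stability number.

Two special cases are treated in [4].

**(C1)** All edges have $F_2=\emptyset$, so $H$ is a hypergraph.

**(C2)** $H$ is a *signed graph*, that is, a simple graph in which each edge $\{i,j\}$ is either a *plus edge*, with vector $e_i+e_j$, or a *minus edge*, with vector $e_i-e_j$.

The paper [4] ends by asking which conditions on a hyperhypergraph guarantee polynomial solvability.

**Related results.** Earlier work falls into two groups. The first consists of polynomial algorithms for constant rank.

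- Allemand, Fukuda, Liebling and Steiner [1] treat negative semidefinite $A$ with $c=0$. Ben-Ameur and Neto [3] treat the $\pm1$ version with $O(\log n)$ positive diagonal entries. Hladík, Černý and Rada [11] solve the continuous problem over a box.
- By [4, Theorem 1], case C1 is polynomial if edges have bounded size, stable sets have size $O(\log n)$, and there are polynomially many maximal stable sets.
- By [4, Theorem 2], case C2 is polynomial under two conditions. The graph of plus edges must have polynomially many maximal stable sets. Inside each of them, every orientation of the minus edges must have polynomially many linear extensions.

The second group consists of hardness results for problems with linear constraints. Pardalos and Vavasis [15] and Matsui [13] prove NP-hardness of continuous quadratic programming with one negative eigenvalue. Herrmann [10] proves that integer quadratic programming is W[1]-hard in the number of variables. Ari and Hildebrand [2] give related hardness results and ETH bounds. In the reductions of [2, 10] the rank grows with the parameter, and linear inequalities encode the input. Neither is available in (1). We know of no earlier lower bound for (1)–(2) with $\alpha=O(\log n)$.

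**Our results.** A *minus clique* is a clique all of whose edges are minus edges. Our main results are two lower bounds, both for rank two.

- On disjoint unions of at most $\alpha$ minus cliques, the problem is W[1]-hard in $\alpha$. Under ETH it requires time $L^{\Omega(\alpha/\log\alpha)}$ (Theorem 1).
- On hyperhypergraphs with edges of type $\{s,s\}$, for any fixed $s\ge2$, it is W[1]-hard in $\alpha$. Under ETH it requires time $L^{\Omega(\alpha)}$ (Theorem 2).

For constant rank, time $(n+1)^\alpha L^{O(1)}$ always suffices (Theorem 3). So the second exponent has the optimal order, and the first is optimal up to a logarithmic factor.

We also show that these examples are the only obstructions in two settings. Let $r\ge2$ be constant and assume FPT $\ne$ W[1]. A hereditary class of signed graphs is fixed-parameter tractable in $\alpha$ exactly if it omits some disjoint union of minus cliques. A finite set of edge types is fixed-parameter tractable exactly if it contains no balanced type.

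**Organization of the paper.** Section 2 introduces the problem from which we reduce. Sections 3 and 4 prove the two lower bounds. Section 5 contains the algorithms. In Section 6 we compare our results with those of [4] and derive the dichotomies. Section 7 lists what remains open.

## 2 Complexity theoretical preliminaries

A problem is *fixed-parameter tractable* if it can be solved in time $\tau(\alpha)L^{O(1)}$. Throughout, $\tau$ denotes a computable function which may change from one occurrence to the next. Hardness refers to deciding whether the minimum is at most a given number. ETH states that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. See [5] for background.

We reduce from the following form of $k$-SUM. Given tables $\varphi_0,\dots,\varphi_{k-1}:\{0,\dots,N-1\}\to\mathbb Z$ with $N\ge2$, decide whether some $d$ in $\mathcal D=\{0,\dots,N-1\}^k$ satisfies

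$$\varphi(d):=\sum_{i=0}^{k-1}\varphi_i(d_i)=0.$$

Let $L_0$ be the length of this input. The next lemma is known in various forms [7, 16]. We include a proof for the form we use.

**Lemma 1** *$k$-SUM is W[1]-hard in $k$. Under ETH there is a $\delta_0>0$ such that for no fixed $k$ can it be solved in time $O(L_0^{\delta_0k})$.*

**Proof.** To find a clique of size $\kappa$ in a graph on $\{1,\dots,\nu\}$, use numbers in base $2\nu$ with one digit for each ordered pair $(a,b)$ of distinct positions in $\{1,\dots,\kappa\}$. The table of position $a$ has an entry for each vertex $u$, with $u$ in all digits $(a,\cdot)$. The table of a pair $a<b$ has an entry for each ordered edge $(u,u')$, with $-u$ in digit $(a,b)$ and $-u'$ in digit $(b,a)$. Pad the tables to equal length by repeating entries. A zero sum exists if and only if a clique exists.

By the sparsification lemma [12] and the standard reduction from 3-SAT, ETH gives a $\delta_0>0$ such that SUBSET SUM with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{2\delta_0\nu})$. Split the numbers evenly into $k$ groups, tabulate the subset sums of each group, and subtract the target in one table. Then $L_0=2^{\nu/k}\nu^{O(1)}$, which gives the second claim. ∎

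We also use the usual *aggregation* of equations. Let $E_0,\dots,E_{m-1}$ be affine functions with integer coefficients, and let the integer $b$ exceed all $|E_j|$ on $\{0,1\}^n$. Then $\sum_j b^jE_j$ vanishes at a 0-1 point if and only if every $E_j$ does. Indeed, if the sum is zero, the first nonzero $E_j$ would be divisible by $b$.

## 3 A lower bound for special case C2

The main result of this section is the following.

**Theorem 1** *Consider instances of rank at most two on disjoint unions of at most $\alpha$ minus cliques.*

*(a) The CR-QP01 on these instances is W[1]-hard in $\alpha$.*

*(b) Under ETH there is a $\delta>0$ such that, for every sufficiently large fixed $\alpha$, it cannot be solved in time $O(L^{\delta\alpha/\log\alpha})$.*

A clique will represent an integer by its number of ones. To look up a table entry, we need these ones to form an initial segment of the clique. Increasing linear costs enforce this, but they add a strictly convex function of each integer to the objective. All these convex functions must then be cancelled exactly, using only one negative eigenvalue. Section 3.1 provides the identity which makes this possible.

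### 3.1 A square as a sum of convex functions

**Lemma 2** *Let $k\ge2$ be a power of two and let $N\ge2$. There are integers $R\ge1$, $Y\le\tau(k)N^2$ and $m\le16k\log_2k$, linear forms $\ell_0,\dots,\ell_{m-1}$ with integer coefficients, and convex functions $g_0,\dots,g_{m-1}$ such that*

$$\Big(\sum_{i=0}^{k-1}R^id_i\Big)^2=\sum_{j=0}^{m-1}g_j(\ell_j(d))\qquad\text{for all } d\in\mathcal D, \tag{3}$$

*and the following hold.*

*(i) $|\ell_j(d)|\le Y$ for all $j$ and all $d\in\mathcal D$.*

*(ii) For $i<k$ we have $\ell_i(d)=d_i$ and $g_i(t)=\rho_it^2$ with $\rho_i\ge1$.*

*These data, including the rational values $g_j(t)$ for all integers $|t|\le Y$, can be computed in time $\tau(k)N^{O(1)}$.*

Cancelling the square of a number written in a large base is an idea from [13, 15]. Here each of the cancelling functions may see only polynomially many values, and there must be few of them. To keep their number small we use a tiling as in on-line multiplication [9], together with Toom's evaluation and interpolation scheme [17].

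**Proof.** *Step 1: tiling the mixed terms.* A *tile of width $h$*, where $h$ is a power of two, is a set $I\times J$ with

$$I=\{ah,\dots,ah+h-1\},\qquad J=\{bh,\dots,bh+h-1\},\qquad 0\le b<a<k/h.$$

Assign each pair $(i,l)$ with $0\le l<i<k$ to a tile containing it. If $i=l+1$, use width $1$. Otherwise use the largest power of two $h$ with $\lfloor i/h\rfloor-\lfloor l/h\rfloor\ge2$. In that case $a-b\in\{2,3\}$, by the maximality of $h$.

All pairs of a tile have the same quotients by $h,2h,4h,\dots$. Hence the tiles that are used partition the pairs. At most $3k/h$ of them have width $h$, so their widths sum to at most $3k\log_2k$. There are at most $k^2$ of them, and each satisfies

$$(a+b+2)h-2\le 2ah-1. \tag{4}$$

*Step 2: interpolation.* Fix a tile. For $\mu=1,\dots,2h-1$ put

$$P_\mu=\sum_{i\in I}\mu^{i-ah}d_i,\qquad Q_\mu=\sum_{l\in J}\mu^{l-bh}d_l.$$

Let $\Lambda_\mu$ be the Lagrange polynomials of degree $2h-2$ for the nodes $1,\dots,2h-1$. For every $R$,

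$$2\sum_{(i,l)\in I\times J}R^{i+l}d_id_l=\sum_\mu\gamma_\mu P_\mu Q_\mu,\qquad \gamma_\mu=2R^{(a+b)h}\Lambda_\mu(R). \tag{5}$$

Choose a positive integer $C$, depending only on $k$, such that for every tile:

- $|\gamma_\mu|\le\Gamma:=CR^{2ah-1}$ for all $R\ge1$, which is possible by (4);
- $|Q_\mu|\le D:=CN$ on $\mathcal D$;
- the quadratic form $C\sum_{i\in I}d_i^2-\sum_\mu P_\mu^2$ is positive semidefinite.

Now fix $R=k^2C^2D+1$. Changing the signs of both $\gamma_\mu$ and $Q_\mu$ where necessary, we may assume $0\le\gamma_\mu\le\Gamma$.

*Step 3: products as convex functions.* The function $\psi(t)=\max_{u\in\mathbb Z}(ut-Du^2)$ is convex. For integers $y,z$ with $|z|\le D$ we have

$$u(2Dy+z)-Du^2=Dy^2+yz+\big[(u-y)z-D(u-y)^2\big].$$

The bracket is nonpositive for all integers $u$ and is zero for $u=y$. Therefore $\psi(2Dy+z)=Dy^2+yz$. On $\mathcal D$ this gives

$$\begin{aligned}\sum_\mu\gamma_\mu P_\mu Q_\mu+CD\Gamma\sum_{i\in I}d_i^2
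={}&\sum_\mu\gamma_\mu\,\psi(2DP_\mu+Q_\mu)+D\sum_\mu(\Gamma-\gamma_\mu)P_\mu^2\\
&+D\Gamma\Big(C\sum_{i\in I}d_i^2-\sum_\mu P_\mu^2\Big).\end{aligned} \tag{6}$$

By completing squares, the last bracket is a nonnegative rational combination of at most $h$ squares of integer linear forms. Their coefficients are bounded in terms of $k$. Thus the right side of (6) is a sum of fewer than $5h$ convex functions of integer linear forms. Each form is bounded by $\tau(k)N^2$ on $\mathcal D$.

*Step 4: summation.* Add (6) over all tiles and use (5). The left side of (3) becomes the sum of at most $15k\log_2k$ such convex functions and of $\sum_i\rho_id_i^2$, where

$$\rho_i=R^{2i}-CD\sum_{\text{tiles with } i\in I}\Gamma.$$

No set $I$ contains $0$, so $\rho_0=1$. If $i\in I$, then $ah\le i$ and $\Gamma\le CR^{2i-1}$. Hence $\rho_i\ge R^{2i-1}(R-k^2C^2D)\ge1$ for $i\ge1$.

All steps are explicit, and $\psi(t)$ is evaluated by rounding $t/2D$. This gives the time bound. ∎

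### 3.2 Construction of the instance

Take an instance of $k$-SUM. By adding zero tables we may assume that $k\ge2$ is a power of two. Apply Lemma 2.

The graph has two minus cliques $K_i,K_i'$ with $N-1$ vertices each for every $i<k$. We call these the *table cliques*. It also has one minus clique $K_j$ with $2Y$ vertices for every $k\le j<m$. There are no other edges. The number of cliques is $m+k\le17k\log_2k$.

Number the vertices of each clique $1,2,\dots$. Write $x_{j,a}$ and $x'_{i,a}$ for the variables of $K_j$ and $K_i'$. Put

$$d_i=\sum_ax_{i,a},\quad d_i'=\sum_ax'_{i,a}\quad(i<k),\qquad t_j=\sum_ax_{j,a}-Y\quad(j\ge k).$$

Note that $d\in\mathcal D$ for every 0-1 point $x$. Call $x$ *consistent* if $d'=d$ and $t_j=\ell_j(d)$ for all $j\ge k$. Call $x$ *sorted* on a clique if its ones form an initial segment there. By Lemma 2(i), every $d\in\mathcal D$ arises from a consistent point which is sorted on all cliques.

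Aggregation gives an integer affine function $Z$ which vanishes exactly at the consistent points. Its coefficients are constant on each clique. The same is true of the coefficients of $T=\sum_iR^id_i$. Next define

$$S=\sum_{i<k}\Big(\varphi_i(0)+\sum_a\big(\varphi_i(a)-\varphi_i(a-1)\big)x_{i,a}\Big),$$

and define $S'$ in the same way from the variables $x'_{i,a}$. Finally, let

$$\begin{aligned}B={}&\sum_{i<k}\sum_a\rho_i\big(a-\tfrac12\big)(x_{i,a}+x'_{i,a})\\
&+\sum_{j\ge k}\Big(g_j(-Y)+\sum_a\big(g_j(a-Y)-g_j(a-1-Y)\big)x_{j,a}\Big).\end{aligned}$$

Let $\Phi\ge1$ be an integer bound for $|Z|,|T|,|S|,|S'|,|B|$ on $\{0,1\}^n$, obtained by summing absolute values of coefficients. Put $\varepsilon=1/(14\Phi^3)$ and

$$U=2\Phi Z+T+\varepsilon S,\qquad U'=2\Phi Z-T+\varepsilon S',\qquad f_0=UU'+B.$$

**Lemma 3** *The minimum of $f_0$ over $\{0,1\}^n$ is $0$ if the $k$-SUM instance has a solution, and at least $\varepsilon^2$ otherwise.*

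**Proof.** By convexity, the coefficients of $B$ are nondecreasing along each clique. Along a table clique they increase by $\rho_i\ge1$ at each step. So among points with given numbers of ones in the cliques, the sorted point minimizes $B$. If this point is consistent, its value is $\sum_jg_j(\ell_j(d))=T^2$ by (3).

Thus every consistent $x$ satisfies $B\ge T^2$, with equality if it is sorted on all cliques. It satisfies $B\ge T^2+1$ if it is not sorted on some table clique.

Now expand:

$$f_0=\big[4\Phi^2Z^2-T^2+B\big]+\big[\varepsilon S(2\Phi Z-T)+\varepsilon S'(2\Phi Z+T)+\varepsilon^2SS'\big].$$

The second bracket has absolute value at most $7\varepsilon\Phi^3=\frac12$. If $x$ is inconsistent, the first bracket is at least $4\Phi^2-\Phi^2-\Phi\ge1$. It is also at least $1$ if $x$ is consistent but not sorted on some table clique. In both cases $f_0\ge\frac12>\varepsilon^2$.

For all other points, $Z=0$ and $S=S'=\varphi(d)$. Hence

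$$f_0=(B-T^2)+\varepsilon^2\varphi(d)^2.$$

The first term is nonnegative, and for every $d\in\mathcal D$ some such point makes it zero. Since $\varphi(d)$ is an integer, the claim follows. ∎

### 3.3 Proof of Theorem 1

It remains to obtain the strict inequalities (2). Let $u_a$ and $u_a'$ be the coefficients of a vertex $a$ in $U$ and $U'$. On each clique, at least one of $u$ and $u'$ is constant. Hence each clique has a numbering $\pi$ by $1,2,\dots$ along which $u$ is nondecreasing and $u'$ is nonincreasing. Put $\Pi=\sum_a\pi_ax_a$, summed over all vertices, and

$$f=(U+\eta\Pi)(U'-\eta\Pi)+B,\qquad \eta=\frac{\varepsilon^2}{27n^2\Phi^2}.$$

The quadratic part of $f$ is a product of two linear forms, so its matrix $A$ has rank at most two. For vertices $a,b$ of one clique with $\pi_a>\pi_b$,

$$\langle e_a-e_b,A(e_a-e_b)\rangle=\big(u_a-u_b+\eta(\pi_a-\pi_b)\big)\big(u'_a-u'_b-\eta(\pi_a-\pi_b)\big)<0.$$

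So (2) holds.

On $\{0,1\}^n$ we have $|U|,|U'|\le4\Phi^2$ and $0\le\Pi\le n^2$. Therefore $|f-f_0|\le9\eta n^2\Phi^2=\varepsilon^2/3$. By Lemma 3, $\min f\le\varepsilon^2/2$ if and only if the $k$-SUM instance has a solution.

We have $n\le\tau(k)N^2$, and the construction takes time $\tau(k)L_0^{c_0}$ for an absolute constant $c_0$. With Lemma 1 this proves (a).

For (b), let $k$ be the largest power of two with $17k\log_2k\le\alpha$. Then $k=\Omega(\alpha/\log\alpha)$. An algorithm with running time $O(L^e)$, $e\ge1$, solves $k$-SUM in time $O(L_0^{c_0e})$. By Lemma 1, $e>\delta_0k/c_0$. ∎

Rank two is the smallest possible in Theorem 1. A negative semidefinite matrix of rank one gives a polynomial problem [4, Section 6.1]. A positive semidefinite matrix admits no edge in (2), so that $\alpha\ge n$.

## 4 A tight lower bound for hyperhypergraphs

With larger balanced edges the logarithmic loss disappears. No separate linear term is needed either.

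**Theorem 2** *Fix $s\ge2$. Consider instances in which all edges have type $\{s,s\}$, the stability number is at most $\alpha$, and $f$ is a product of two affine functions.*

*(a) The CR-QP01 on these instances is W[1]-hard in $\alpha$.*

*(b) Under ETH there is a $\delta=\delta(s)>0$ such that, for every sufficiently large fixed $\alpha$, it cannot be solved in time $O(L^{\delta\alpha})$.*

### 4.1 Construction of the instance

Take an instance of $k$-SUM. For each $i<k$ introduce two blocks $K_i,K_i'$ with variables $x_{i,a}$ and $x'_{i,a}$, where $a=0,\dots,N-1$.

Every $2s$-subset of a block is the support of one edge. The set $F_1$ consists of its largest element and its $s-1$ smallest elements, and $F_2$ consists of the rest. Since $s\ge2$, both the largest and the smallest element lie in $F_1$. The stability number is at most $2k(2s-1)$.

Put $\Phi=1+\sum_{i,a}|\varphi_i(a)|$ and $\Theta=2^{N+1}\Phi$. Define

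$$\begin{aligned}
P&=\sum_i\Theta^{i+1}\sum_a2^a\,(x_{i,a}-x'_{i,a}),\\
Q&=-\sum_i\Theta^{i+1}\sum_a2^{N-1-a}\,(x_{i,a}-x'_{i,a}),\\
S&=\sum_{i,a}\varphi_i(a)\,x_{i,a}.
\end{aligned}$$

Let $Z$ aggregate the equations stating that each block contains exactly one $1$. Its coefficients are constant on blocks. Let the integer $M$ exceed $|P|+|Q|+|S|$ on $\{0,1\}^n$, and set

$$f=(MZ+P+S)(MZ+Q+S).$$

### 4.2 Proof of Theorem 2

We first check (2). Let $v$ be the vector of an edge in $K_i$, equal to $1$ on $F_1$. The linear part of $Z$ vanishes at $v$, because the edge is balanced.

The largest element lies in $F_1$, so $\sum_a2^av_a\ge1$. The smallest element lies in $F_1$, so $\sum_a2^{N-1-a}v_a\ge1$. Hence $P(v)\ge\Theta$ and $Q(v)\le-\Theta$, while $|S(v)|<\Theta$. It follows that

$$\langle v,Av\rangle=(P(v)+S(v))(Q(v)+S(v))<0.$$

For an edge in $K_i'$ the signs of both factors are reversed, with the same conclusion.

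We now evaluate $f$ at a 0-1 point. If $Z\ne0$, both factors are nonzero integers with the sign of $Z$, so $f\ge1$. If $Z=0$, the point selects one element $d_i$ of each $K_i$ and one element $d_i'$ of each $K_i'$.

Suppose $d\ne d'$, and let $i$ be the largest index with $d_i\ne d_i'$. The terms with index $i$ in $P$ and in $Q$ both have the sign of $d_i-d_i'$ and absolute value at least $\Theta^{i+1}$. In either factor, the remaining terms have total absolute value at most $2^N\Theta^i+\Phi<\Theta^{i+1}$. So again $f\ge1$.

If $d=d'$, then $f=\varphi(d)^2$. Thus $\min f=0$ if the $k$-SUM instance has a solution, and $\min f\ge1$ otherwise. The construction, including the edge list, takes time $L_0^{O(s)}$. Both claims follow from Lemma 1, with $k=\lfloor\alpha/(4s-2)\rfloor$ in (b). ∎

## 5 Algorithms for the remaining cases

Let $\sigma(H)$ be the number of stable sets of $H$. Clearly $\sigma(H)\le(n+1)^\alpha$. Let $K(\kappa,q)$ be the disjoint union of $\kappa$ minus cliques with $q\ge1$ vertices each.

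**Theorem 3** *Let the rank bound $r$ be constant, and let $H$ have stability number at most $\alpha$. The CR-QP01 on $H$ can be solved*

*(a) in time $\sigma(H)L^{O(1)}$;*

*(b) in time $\tau(\alpha,q)(n+1)^{\kappa-1}L^{O(1)}$, if $H$ is a signed graph with no induced $K(\kappa,q)$, where $\kappa\ge2$;*

*(c) in time $\tau(\alpha)L^{O(1)}$, if $H$ has no balanced edge and all edges have size at most a constant $p$.*

*The exponents hidden in $L^{O(1)}$ depend only on $r$, and in (c) also on $p$.*

### 5.1 General framework

Fix a set $\Delta\subseteq\{0,\pm1\}^n$ of *moves*. For $w\in\mathbb Q^n$, call $x\in\{0,1\}^n$ *$w$-stationary* if

$$\langle w,v\rangle+\langle v,Av\rangle\ge0\qquad\text{for all } v\in\Delta\text{ with } x+v\in\{0,1\}^n. \tag{7}$$

The next lemma is a variant of the first step of the generic algorithm of [4].

**Lemma 4** *For constant $r$, one can compute in time polynomial in $L+|\Delta|$ a set $W\subseteq\mathbb Q^n$ such that every optimal solution is $w$-stationary for some $w\in W$.*

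**Proof.** For $w=c+2Ax$, the left side of (7) equals $f(x+v)-f(x)$. So an optimal $x$ is stationary for a point of the affine space $c+\operatorname{im}A$, which has dimension at most $r$.

The set of $w$-stationary points depends only on the signs of the $|\Delta|$ affine functions of $w$ in (7). On this space they have $O((|\Delta|+1)^r)$ sign vectors [8]. Insert the functions one at a time, and use linear programming to find a rational point for each sign vector. ∎

It therefore suffices to list, for a given $w$, a superset of the $w$-stationary points.

Let $X_i$ be the set of $x\in\{0,1\}^i$ which satisfy (7) for all moves supported in $\{1,\dots,i\}$. Every member of $X_{i+1}$ extends a member of $X_i$. Hence $X_n$ can be computed in time $\max_i|X_i|\cdot(L+|\Delta|)^{O(1)}$, starting from the empty vector.

**Proof of Theorem 3(a).** Let $\Delta$ consist of the edge vectors with both signs. By (2), for each edge the left side of (7) is negative for at least one sign. So one 0-1 pattern on the support of that edge is forbidden.

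A set of coordinates is *shattered* by $X_i$ if all 0-1 patterns occur on it. We have just seen that every shattered set is stable. By Pajor's form of the Sauer–Shelah lemma [14], a set of 0-1 vectors shatters at least as many coordinate sets as it has members. Hence $|X_i|\le\sigma(H)$. ∎

### 5.2 Signed graphs without many large cliques

**Proof of Theorem 3(b).** Let $\Delta$ consist of all vectors in $\{0,\pm1\}^n$ with at most three nonzero entries, and fix $w$.

*Step 1: normalization.* Replace $x_i$ by $1-x_i$ whenever $w_i<0$. This changes the sign of coordinate $i$ in $w$, in the moves and in the edge vectors, and the signs of row and column $i$ of $A$. Conditions (2) and (7) are preserved, and now $w\ge0$.

An edge changes between plus and minus only if exactly one of its ends is complemented. A minus clique with $2q$ vertices in the new graph therefore contains a minus clique with $q$ vertices of the old graph. So the new graph has no induced $K(\kappa,2q)$.

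Let $V^*=\{i:w_i\le a_{ii}\}$, listed by nondecreasing $w_i$. Every stationary $x$ has the following properties.

- $x_i=0$ for $i\notin V^*$, by the move $-e_i$.
- $x_i+x_j\le1$ for every plus edge $\{i,j\}$, by the move $-e_i-e_j$.
- $x_i\ge x_j$ for every minus edge in $V^*$ with $i$ listed before $j$, by the move $e_i-e_j$.

Suppose four vertices of $V^*$ are pairwise joined by plus edges. A stationary point vanishes on three of them, say $i,j,l$. For $v=e_i+e_j+e_l$ the left side of (7) is at most

$$2(a_{ii}+a_{jj}+a_{ll}+a_{ij}+a_{il}+a_{jl}).$$

This is the sum of the left sides of (2) for the three plus edges, so it is negative. Hence no stationary point exists, and we discard $w$.

Otherwise Ramsey's theorem gives a number $h=h(\alpha,q)$ such that any $h$ vertices of $V^*$ contain a minus clique with $2q$ vertices.

*Step 2: a partial order.* Let $\preceq$ be the partial order on $V^*$ generated by $i\preceq j$ for the minus edges with $i$ listed before $j$. Antichains have fewer than $h$ elements. By Dilworth's theorem [6] we can partition $V^*$ into fewer than $h$ chains, in polynomial time by bipartite matching.

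Call $i$ and $j$ *compatible* if they are incomparable and there is no plus edge $\{i',j'\}$ with $i'\preceq i$ and $j'\preceq j$. Compatible vertices are distinct and nonadjacent.

The ones of a stationary point form a down-set of $\preceq$. So the point is determined by the set $M$ of its maximal ones. The elements of $M$ are pairwise compatible, and hence $|M|\le\alpha$. We will list all possible sets $M$.

*Step 3: short lists.* For a vertex $i$ and a chain $\Gamma$ of the partition, let $I(i,\Gamma)$ be the set of elements of $\Gamma$ compatible with $i$. This is an interval of $\Gamma$. Indeed, incomparability with $i$ defines an interval, and the condition on plus edges defines an initial segment.

Let $\Gamma_i$ be the chain containing $i$. Let $N(i)$ consist of the elements of $\Gamma_i$ at most $h$ positions away from $i$. Let $\Lambda(i)$ be the union of the sets $N(e)$, where $e$ runs over the endpoints of all nonempty intervals $I(i',\Gamma)$ with $i'\in N(i)$. Then $|\Lambda(i)|\le\lambda:=2h(2h+1)^2$.

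Suppose that $i$ and $j$ are compatible, $i\notin\Lambda(j)$ and $j\notin\Lambda(i)$. We claim that $|N(i)|=|N(j)|=2h+1$, and that every element of $N(i)$ is compatible with every element of $N(j)$.

Since $i\notin\Lambda(j)$, the vertex $i$ lies in $I(j,\Gamma_i)$ more than $h$ positions away from both endpoints. So $N(i)$ has $2h+1$ elements and lies in $I(j,\Gamma_i)$. For each $i'\in N(i)$ we thus have $j\in I(i',\Gamma_j)$. Since $j\notin\Lambda(i)$, the same argument gives $|N(j)|=2h+1$ and $N(j)\subseteq I(i',\Gamma_j)$. This proves the claim.

*Step 4: enumeration.* Form a digraph on $M$ with an arc from $i$ to $j\ne i$ whenever $j\in\Lambda(i)$. Suppose it had $\kappa$ pairwise nonadjacent vertices. By Step 3, their sets $N(i)$ would be disjoint, with no edges of $H$ between them. Each would contain a minus clique with $2q$ vertices. This gives an induced $K(\kappa,2q)$, a contradiction.

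Choose one vertex in each strong component with no incoming arc. These vertices are pairwise nonadjacent, so there are at most $\kappa-1$ of them. All of $M$ is reachable from them.

Hence $M$ arises by choosing at most $\kappa-1$ vertices freely and then, at most $\alpha$ times, adding a vertex from the list $\Lambda(i)$ of a vertex already chosen. This leaves at most $(n+1)^{\kappa-1}(\alpha\lambda+1)^\alpha$ possibilities, and we enumerate them. ∎

### 5.3 Hyperhypergraphs without balanced edges

**Proof of Theorem 3(c).** Let $\Delta$ consist of all vectors in $\{0,\pm1\}^n$ with at most $6p+1$ nonzero entries. Fix $w$, and let $X$ be one of the sets $X_1,\dots,X_n$. We bound $|X|$ in terms of $\alpha,p,r$.

Call a coordinate *free* if it takes both values on $X$. Call two free coordinates $i,j$ *equivalent* if $x_i+x_j$ has constant parity on $X$. Let $J$ contain one coordinate from each equivalence class. Then $|X|\le2^{|J|}$, so it suffices to bound $|J|$.

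For $i\in J$, each of the moves $\pm e_i$ is feasible at some point of $X$. For distinct $i,j\in J$, both $x_i=x_j$ and $x_i\ne x_j$ occur on $X$. Applying (7) to the moves which flip one or two coordinates gives

$$|w_i|\le a_{ii},\qquad |a_{ij}|\le a_{ii}+a_{jj}\qquad(i,j\in J). \tag{8}$$

The coordinates of $J$ with $a_{ii}=0$ span a zero submatrix. They form a stable set, so there are at most $\alpha$ of them. Remove them, and renumber the others so that $a_{ii}$ is nondecreasing. For $j<i$ put

$$\rho_{ij}=a_{jj}/a_{ii}\in(0,1],\qquad \beta_{ij}=a_{ij}/a_{ii}\in[-2,2].$$

Let $h=\alpha+r+12p+2$ and $\varepsilon=1/(40h^3)$. Colour each pair by rounding $\rho_{ij}$ and $\beta_{ij}$ to multiples of $\varepsilon$. If $|J|$ exceeds a Ramsey number depending only on $h$, we find a set $K\subseteq J$ of size $h$, and numbers $\rho\in[0,1]$ and $\beta$, with

$$|\rho_{ij}-\rho|\le\varepsilon,\qquad|\beta_{ij}-\beta|\le\varepsilon\qquad\text{for all } j<i \text{ in } K.$$

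We show that this is impossible. Since $h>\alpha$, some edge vector $v^*$ is supported in $K$. For $l<j<i$ we have $\rho_{il}=\rho_{ij}\rho_{jl}$, so $\rho(1-\rho)\le3\varepsilon$. Thus either all $\rho_{ij}$ on $K$ are at least $1-7\varepsilon$, or all are at most $7\varepsilon$.

*Case 1: all $\rho_{ij}\ge1-7\varepsilon$.* Let $A'$ be the submatrix of $A$ on $K$, divided by its largest diagonal entry. Entrywise, $A'$ is within $15\varepsilon$ of the matrix with diagonal entries $1$ and off-diagonal entries $\beta$.

Since $h\ge r+2$, the kernel of $A'$ contains a unit vector with coordinate sum zero. Applying both matrices to it gives $|1-\beta|\le15h\varepsilon$. So all entries of $A'$ are within $30h\varepsilon$ of $1$. The edge is not balanced, and therefore

$$\langle v^*,A'v^*\rangle\ge\Big(\sum_iv_i^*\Big)^2-30h^3\varepsilon\ge\tfrac14.$$

This contradicts (2).

*Case 2: all $\rho_{ij}\le7\varepsilon$.* Let $v$ be a nonzero $\{0,\pm1\}$-vector supported in $K$, and let $i$ be the largest index in its support. By (8),

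$$\Big|\frac{\langle v,Av\rangle}{a_{ii}}-1-2\beta v_i\sum_{j<i}v_j\Big|\le16h^2\varepsilon\le\frac12,\qquad \frac{|\langle w,v\rangle|}{a_{ii}}\le1+7h\varepsilon\le\frac32. \tag{9}$$

For $v=v^*$, (9) and (2) give $|\beta|>1/(4p)$.

Let $K_0$ consist of the first $12p-1$ elements of $K$. For $x\in X$, let $y(x)$ be the majority value of $x$ on $K_0$. Take $i\in K\setminus K_0$, and consider the move which flips $x_i$ and $6p$ coordinates of $K_0$ with value $y(x)$. By (7) and (9),

$$3+12p\beta\ge0\ \text{ if } x_i=y(x),\qquad 3-12p\beta\ge0\ \text{ if } x_i\ne y(x).$$

Since $12p|\beta|>3$, we have $x_i=y(x)$ if $\beta>0$, and $x_i=1-y(x)$ if $\beta<0$. So all coordinates in $K\setminus K_0$ agree at every point of $X$. There are at least two of them, and they are equivalent. This contradicts the choice of $J$. ∎

## 6 Comparison with the results of Çela, Klinz and Meyer

### 6.1 Polynomial solvability

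The hypotheses of both theorems of [4] imply that $\sigma(H)$ is polynomial in $n$. For [4, Theorem 1] this is immediate.

For [4, Theorem 2], let $S$ be a maximal stable set of the graph of plus edges. Take a maximal family of disjoint nonadjacent pairs in $S$, say $\mu$ pairs. Order $S$ so that each pair is consecutive, and orient the minus edges accordingly. This orientation has at least $2^\mu$ linear extensions, so $2^\mu$ is polynomial. A stable subset of $S$ has at most one vertex outside the pairs. Hence $S$ has at most $4^\mu(n+1)$ stable subsets, and every stable set of $H$ lies in some such $S$.

Theorem 3(a) therefore contains both theorems. It also covers new cases, such as two disjoint minus cliques of size $n/2$. Theorem 1 shows where this extension stops.

**Corollary 1** *Let $\omega$ be any nondecreasing unbounded function. Under ETH, no polynomial algorithm solves all instances of rank at most two on disjoint unions of at most $\omega(n)$ minus cliques.*

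**Proof.** For fixed $\alpha$, instances with $\omega(n)<\alpha$ have boundedly many variables. So such an algorithm would solve the instances of Theorem 1 with an exponent independent of $\alpha$. ∎

These graphs have no plus edges, so they satisfy the first condition of [4, Theorem 2]. Under ETH, the second condition thus cannot be replaced by the bound $O(\log n)$ on stable sets used in [4, Theorem 1], nor by any other bound tending to infinity.

### 6.2 Two dichotomies

A class is *hereditary* if it is closed under deleting a vertex together with all edges whose support contains it.

For a hereditary class of hyperhypergraphs and constant $r\ge1$, the closing question of [4] has a short answer. If the stability number is bounded, the problem is polynomial by Theorem 3(a). Otherwise the class contains all edgeless hyperhypergraphs, and the problem is NP-hard by [4, Section 2]. The next two corollaries determine, in two settings, whether the exponent has to grow with $\alpha$.

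**Corollary 2** *Let $r\ge2$ be constant and let $\mathcal G$ be a hereditary class of signed graphs. If some $K(\kappa,q)$ is not in $\mathcal G$, the CR-QP01 on $\mathcal G$ is fixed-parameter tractable in $\alpha$. Otherwise it is W[1]-hard.*

**Proof.** In the first case we may assume $\kappa\ge2$ and apply Theorem 3(b). In the second case $\mathcal G$ contains every disjoint union of minus cliques, and Theorem 1 applies. ∎

**Corollary 3** *Let $r\ge2$ be constant and let $\mathcal T$ be a finite set of edge types. Consider the CR-QP01 on all hyperhypergraphs whose edges have types in $\mathcal T$. It is fixed-parameter tractable in $\alpha$ if $\mathcal T$ contains no balanced type, and W[1]-hard otherwise.*

**Proof.** Use Theorem 3(c) in the first case. In the second, use Theorem 1 for type $\{1,1\}$ and Theorem 2 for type $\{s,s\}$ with $s\ge2$. ∎

In particular, the two cases of [4] behave differently. Case C1 with bounded edge size is fixed-parameter tractable in $\alpha$, while case C2 is W[1]-hard.

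## 7 Conclusions

We have shown that the enumeration behind the polynomial cases of [4] cannot be avoided in general. Under ETH, the exponent of the running time must grow with the stability number, already in rank two. Among hereditary classes of signed graphs, disjoint minus cliques are the only cause. Among finite sets of edge types, balanced types are the only cause.

Two questions remain open. For signed graphs, we have only located the optimal exponent between $\Omega(\alpha/\log\alpha)$, under ETH, and $\alpha+O(1)$. A version of Lemma 2 with $m=O(k)$ would remove the logarithm. Secondly, we have not classified the hereditary classes of general hyperhypergraphs with respect to fixed-parameter tractability. Which structures take the place of $K(\kappa,q)$ there?

## References

[1] K. Allemand, K. Fukuda, T.M. Liebling, and E. Steiner. A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming*, 91:49–52, 2001.

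[2] C. Ari and R. Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.

[3] W. Ben-Ameur and J. Neto. A polynomial-time recursive algorithm for some unconstrained quadratic optimization problems. *Discrete Applied Mathematics*, 159:1689–1698, 2011.

[4] E. Çela, B. Klinz, and C. Meyer. Polynomially solvable cases of the constant rank unconstrained quadratic 0-1 programming problem. *Journal of Combinatorial Optimization*, 12:187–215, 2006.

[5] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[6] R.P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.

[7] R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

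[8] H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer, 1987.

[9] M.J. Fischer and L.J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9:317–331, 1974.

[10] A. Herrmann. Integer quadratic programming is W[1]-hard parameterized by the number of variables. arXiv:2608.17818, 2026.

[11] M. Hladík, M. Černý, and M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. arXiv:1911.10877, 2019.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[13] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

[14] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris, 1985.

[15] P.M. Pardalos and S.A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

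[16] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In: *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, pp. 1065–1075, 2010.

[17] A.L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 3:714–716, 1963.
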